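\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\bfx{{\bf x}}
\def\bfy{{\bf y}}
\def\bfu{{\bf u}}
\def\bfI{{\bf I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[]{\emph{#1.}}}{\hfill$\Box$\end{trivlist}}

\begin{document}
\title{The Convergence Rate of KB-splines Determines the Smoothness of the Outer Function in the Kolmogorov Superposition Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lai and Shen showed that a multivariate function with a smooth outer function in the Kolmogorov Superposition Theorem (KST) is approximated by KB-splines at a rate independent of the dimension. We prove the converse. Let $d\ge3$ and take any $2d+1$ strictly increasing inner functions for which the KST holds. Away from two corners of the cube, $f$ is approximated by linear KB-splines at the rate $O(n^{-\alpha})$, $0<\alpha\le2$, if and only if it has an outer function of smoothness $\alpha$. Although continuous outer functions are never unique, a H\"older outer function is unique up to a finite dimensional space, and its exponent can be read from the mixed second differences of $f$. It follows that a $C^2$ function is approximated either at every rate $n^{-\alpha}$ with $\alpha<2$ or at no algebraic rate. The same results hold for $d=2$ and generic inner functions. An example shows that the corners cannot be included.
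\end{abstract}

\section{Introduction}
Dimension independent error bounds for Kolmogorov networks (cf. \cite{LS21}, \cite{KAN}) assume that the univariate functions in some representation of the target are smooth. This is hard to check. Only the target is observed, and its own smoothness need not pass to the outer function (cf. \cite{GP89}, \cite{SH21}). We first recall the representation, in Lorentz's form and with the weights scaled to have sum one.

\begin{theorem}[Kolmogorov \cite{K57}, Lorentz \cite{L66}]
Let $d\ge2$. There are $\lambda_1,\dots,\lambda_d>0$ with $\sum_i\lambda_i=1$ and continuous, strictly increasing $\phi_0,\dots,\phi_{2d}:[0,1]\to[0,1]$ such that the operator
\begin{equation}\label{T}
Tg(\bfx)=\sum_{q=0}^{2d}g(z_q(\bfx)),\qquad z_q(\bfx)=\sum_{i=1}^d\lambda_i\phi_q(x_i),
\end{equation}
maps $C[0,1]$ onto $C([0,1]^d)$.
\end{theorem}

Any such choice of the $\lambda_i$ and $\phi_q$ will be called a \emph{Kolmogorov system}. Let $S_n$ be the space of continuous linear splines with knots $j/n$. The images under $T$ of the B-splines of $S_n$ are the KB-splines of \cite{LS21}. For a compact set $K$, write $\|\cdot\|_K$ for the maximum norm and
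$$E_n(f;K)=\inf_{s\in S_n}\|f-Ts\|_K .$$

\begin{theorem}[Lai and Shen \cite{LS21}, \cite{LS24}]\label{direct}
If $f=Tg$, then $E_n(f;[0,1]^d)\le(2d+1)\omega(g,1/n)$, where $\omega$ is the modulus of continuity. If $g\in C^2$, then $E_n(f;[0,1]^d)=O(n^{-2})$.
\end{theorem}

A function is Kolmogorov-Lipschitz (KL) or Kolmogorov-H\"older (KH) if it has a Lipschitz or H\"older outer function. The description of such classes is left open in \cite{LS21}. Instead, both papers propose a numerical test: plot the error against $n$ on a log-log scale and take the slope as the exponent of the outer function. This uses Theorem~\ref{direct} backwards, and so we ask:
\begin{quote}
\emph{If the KB-spline error of $f$ is $O(n^{-\alpha})$, must $f$ have an outer function of smoothness $\alpha$?}
\end{quote}

For univariate splines on uniform partitions such inverse theorems are classical (cf. \cite[Chapter 12]{DL93}). They would carry over at once if $T$ were one-to-one, as is stated in \cite{LS24}, since then $\|s\|\le C\|Ts\|$. But $T$ always has an infinite dimensional kernel (Lemma~\ref{kernel}). Thus $Ts_n$ can converge while $s_n$ diverges.

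The closest earlier results need smooth inner functions. For sums of ridge functions, smoothness and uniqueness of the summands are obtained by taking differences in directions which annihilate all summands but one (cf. \cite{BP99}, \cite{P15}). For $C^1$ inner functions, Vitushkin and Henkin \cite{VH67} studied the closedness of spaces of superpositions and showed that the KST fails. See also the regularity theory of functional equations in \cite{J05}, and the finite dimensionality of the space of abelian relations of an analytic web in \cite{PP15}. None of this applies to a Kolmogorov system, and we know of no inverse theorem for any such system.

Our main contribution is a positive answer for every Kolmogorov system with $d\ge3$, with no loss in the exponent, on the cube with the corners $(0,\dots,0)$ and $(1,\dots,1)$ removed. On the whole cube the answer can be negative. The proof borrows the annihilating differences from ridge functions and the freezing of coefficients from Schauder's theory of elliptic equations. Monotone functions are differentiable almost everywhere, so at small scales (\ref{T}) is nearly a sum of ridge functions. The difficulty is that several of these may have the same direction. We separate them by using the number $2d+1$ twice. It is minimal, by a theorem of Sternfeld, so no two inner functions are affinely related on any interval. It is also less than $2^d$, so $d$ variables are enough to isolate one term by repeated halving.

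Section~\ref{sec2} states the results. Section~\ref{sec3} bounds differences of $g$ by differences of $Tg$. Section~\ref{sec4} derives the inverse and uniqueness theorems from this bound. Section~\ref{sec5} treats the corners and ends with some remarks.

\section{Kolmogorov-H\"older Functions and Their Rates of Approximation}\label{sec2}
Fix a Kolmogorov system. Let
$$D=[0,1]^d\setminus\{(0,\dots,0),(1,\dots,1)\},\qquad R_q=(\phi_q(0),\phi_q(1)),\qquad U=\bigcup_qR_q,$$
and let $Q$ be the open cube. Since $z_q(D)=R_q$, the function $Tg$ is defined on $D$ for each $g\in C(U)$. We begin with the obstacle mentioned above.

\begin{lemma}\label{kernel}
The kernel of $T:C(\overline U)\to C([0,1]^d)$ is infinite dimensional.
\end{lemma}
\begin{proof}
Otherwise $T$ has a bounded linear right inverse $L$. Let $\mu_t$ be the measure representing $f\mapsto Lf(t)$. Then $\sum_q\mu_{z_q(\bfx)}=\delta_\bfx$, so the sets $X_q=\{\bfx\in Q:\mu_{z_q(\bfx)}(\{\bfx\})\ne0\}$ cover $Q$. They are Borel sets, because $\mu_{z_q(\bfx)}(\{\bfx\})$ is the limit as $j\to\infty$ of the continuous functions $L[(1-j|\cdot-\bfx|)_+](z_q(\bfx))$. Each $X_q$ meets each level set of $z_q$ in a countable set. By the Kuratowski-Ulam theorem in the coordinates $(z_q,x_2,\dots,x_d)$, it is meager. This contradicts Baire's theorem.
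\end{proof}

\subsection{Two Moduli of Smoothness}
Write $\Delta_ag(t)=g(t+a)-g(t)$. For an interval $J$ let
$$\omega_k(g,h;J)=\sup\bigl\{|\Delta_{a_1}\cdots\Delta_{a_k}g(t)|:\ 0\le a_j\le h,\ [t,t+\textstyle\sum_ja_j]\subset J\bigr\}.$$
By Whitney's theorem this is equivalent to the usual modulus with equal steps. We use two standard facts for compact $J$ (cf. \cite[Chapters 2 and 6]{DL93}). The linear interpolant $p$ of $g$ at the ends of $J$ satisfies $\|g-p\|_J\le\omega_2(g,|J|;J)$. For $1\le j<k$ and $h\le|J|$, Marchaud's inequality states that
\begin{equation}\label{marchaud}
\omega_j(g,h;J)\le C_kh^j\Bigl(\int_h^{|J|}\frac{\omega_k(g,t;J)}{t^{j+1}}\,dt+\frac{\|g\|_J}{|J|^j}\Bigr).
\end{equation}

For $0<\alpha\le2$, let $\Lambda^\alpha_{\rm loc}$ consist of those $g\in C(U)$ with $\omega_2(g,h;J)=O(h^\alpha)$ on every compact interval $J\subset U$. Locally this is the H\"older class $C^{0,\alpha}$ if $\alpha<1$, the Zygmund class if $\alpha=1$, and $C^{1,\alpha-1}$ if $\alpha>1$.

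\begin{definition}
Let $\sigma(\xi)=\xi+\sum_q\phi_q(\xi)$. The mixed modulus $\omega_\times(f,h;K)$ is the supremum of
$$|f(..,\xi,..,\zeta,..)-f(..,\xi',..,\zeta,..)-f(..,\xi,..,\zeta',..)+f(..,\xi',..,\zeta',..)|$$
over all two-dimensional axis-parallel rectangles with vertices in $K$ such that $|\sigma(\xi)-\sigma(\xi')|\le h$ and $|\sigma(\zeta)-\sigma(\zeta')|\le h$.
\end{definition}

\subsection{The Inverse Theorem}
We call the system \emph{singular} if the measures $d\phi_0,\dots,d\phi_{2d}$ are pairwise mutually singular. Generic systems are singular, as we check in Section~\ref{sec5}. Until the end of Section~\ref{sec4} we assume that
\begin{equation}\label{H}
d\ge3,\quad\hbox{or}\quad d=2\hbox{ and the system is singular.}
\end{equation}

\begin{theorem}\label{main}
Let $f\in C([0,1]^d)$ and $0<\alpha\le2$. The following are equivalent.
\begin{itemize}
\item[(a)] $E_n(f;K)=O(n^{-\alpha})$ for every compact $K\subset D$.
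\item[(b)] $f=Tg$ on $D$ for some $g\in\Lambda^\alpha_{\rm loc}$.
\end{itemize}
If $\alpha<2$, they are also equivalent to the following.
\begin{itemize}
\item[(c)] For every compact $K\subset D$ we have $\omega_\times(f,h;K)=O(h^\alpha)$, and $E_n(f;K)=O(n^{-\beta})$ for some $\beta>0$.
\end{itemize}
Finally, $E_n(f;K)=o(n^{-2})$ for every compact $K\subset D$ if and only if $f=Tg$ on $D$ with $g$ affine on each $R_q$.
\end{theorem}

The outer function in (b) is essentially unique, in contrast with Lemma~\ref{kernel}.

\begin{theorem}\label{unique}
The locally H\"older functions $g$ on $U$ with $Tg=0$ on $D$ form a finite dimensional space, which is contained in $\Lambda^\alpha_{\rm loc}$ for all $\alpha<2$. If the system is singular, each such $g$ is constant on each $R_q$.
\end{theorem}

These theorems say exactly what a slope certifies.

\begin{corollary}
Suppose $E_n(f;[0,1]^d)=O(n^{-\alpha})$. Then $f=Tg$ on $D$, where $g$ is locally $\alpha$-H\"older if $\alpha<1$ and continuously differentiable if $\alpha>1$. The rate $O(1/n)$ does not imply that $f$ has a locally Lipschitz outer function.
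\end{corollary}
\begin{proof}
Only the last claim needs proof. The function $g(t)=\sum_{j\ge1}2^{-j}\cos(2^jt)$ is in the Zygmund class and is nowhere differentiable. Linear interpolation gives $E_n(Tg;[0,1]^d)=O(1/n)$. By Theorem~\ref{unique}, a locally Lipschitz outer function of $Tg$ would differ from $g$ by a $C^1$ function, which is impossible.
\end{proof}

For smooth targets there are no intermediate slopes.

\begin{corollary}\label{gap}
Let $f\in C^2([0,1]^d)$. Either $E_n(f;K)=O(n^{-\alpha})$ for all $\alpha<2$ and all compact $K\subset D$, or there is a compact $K\subset D$ with $\limsup_n n^\beta E_n(f;K)=\infty$ for every $\beta>0$.
\end{corollary}
\begin{proof}
Since $|\xi-\xi'|\le|\sigma(\xi)-\sigma(\xi')|$, we have $\omega_\times(f,h;K)=O(h^2)$. If the second alternative fails, then (c) holds for every $\alpha<2$.
\end{proof}

\section{Recovering Differences of the Outer Function}\label{sec3}
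In this section and the next we use $\sigma(x_i)$ as the $i$th coordinate and keep the same notation. This changes neither $E_n$ nor the outer functions. Each $\phi_q$ is now Lipschitz with constant $1$, and the rectangles in $\omega_\times(f,h;K)$ have sides at most $h$. Write $\Phi=(\phi_0,\dots,\phi_{2d})$.

\subsection{Geometry of the Inner Functions}
By the theorems of Lusin and Egorov, almost all of the parameter interval is covered by countably many compact sets $E$ with the following properties:
\begin{itemize}
\item $\Phi(\xi+u)=\Phi(\xi)+u\Phi'(\xi)+o(|u|)$ uniformly for $\xi\in E$;
\item the restriction of $\Phi'$ to $E$ is continuous;
\item the set $\{q:\phi_q'(\xi)=0\}$ is the same for all $\xi\in E$.
\end{itemize}
We call $\xi$ \emph{good} if it is a density point of such a set $E$. Almost every point is good. We call $\bfx\in Q$ good if all its coordinates are good. At such a point $\nabla z_q(\bfx)=(\lambda_i\phi_q'(x_i))_{i=1}^d$ exists.

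We need Sternfeld's theorem \cite{S85}: if $X$ is a compact metric space of dimension $d\ge2$, and $\zeta_1,\dots,\zeta_m\in C(X)$ are such that every $f\in C(X)$ equals $\sum_jg_j\circ\zeta_j$ with continuous $g_j$, then $m\ge2d+1$.

\begin{lemma}\label{nondeg}
Let $q\ne r$.
\begin{itemize}
\item[(i)] There is no interval on which $\phi_r$ is an affine function of $\phi_q$. Hence the vectors $(\phi_q'(\xi),\phi_r'(\xi))$ at the good points of any interval span $\mathbb R^2$.
\item[(ii)] If $d\ge3$, then $z_r$ is not constant on any nonempty relatively open subset of a level set $\{\bfx\in Q:z_q(\bfx)=t\}$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\phi_r$ is an affine function of $\phi_q$ on a closed interval $J$, then $z_r$ is an affine function of $z_q$ on $J^d$. Every continuous function on $J^d$ extends to the cube, so it has a representation with $2d$ terms. This contradicts Sternfeld's theorem. The second statement of (i) follows because $\phi_q$ and $\phi_r$ are absolutely continuous and strictly increasing.

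For (ii), use the coordinates $y_i=\lambda_i\phi_q(x_i)$. Then $z_q=\sum_iy_i$ and $z_r=\sum_i\psi_i(y_i)$ with continuous $\psi_i$. If $z_r$ is constant near $\bfy$ on the level set, then $\psi_1(y_1+a)+\psi_2(y_2+b)+\psi_3(y_3-a-b)$ is constant for small $a,b$. Taking one difference in $a$ and one in $b$ shows that $\psi_3$ is affine near $y_3$, contrary to (i).
\end{proof}

To estimate $g$ near $z_q(\bfx)$ we shall need its values near the other points $z_r(\bfx)$. We therefore work on intervals which are closed under this dependence.

\begin{definition}
A family $\bfI$ of intervals $I_q=[a_q,b_q]\subset R_q$, $q=0,\dots,2d$, with dyadic rational endpoints is \emph{admissible} if for each $q$ and $t\in I_q$ there is $\bfx\in Q$ with $z_q(\bfx)=t$ and $z_r(\bfx)\in(a_r,b_r)$ for all $r\ne q$.
\end{definition}

\begin{lemma}\label{boxes}
Given compact sets $K_q\subset R_q$, there is an admissible family with $K_q\subset(a_q,b_q)$ for all $q$.
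\end{lemma}
\begin{proof}
We claim that every nonempty open set $B\subset Q$ contains points $\bfx^0,\dots,\bfx^{2d}$ with $z_q(\bfx^q)<z_q(\bfx^r)$ whenever $r\ne q$. Among the nonempty finite subsets of $B$ on which every $z_q$ is one-to-one, take one in which the largest number of points minimize some $z_q$. Suppose that one point $\bfx$ minimizes both $z_q$ and $z_r$. By Lemma~\ref{nondeg}(i), $\nabla z_q$ and $\nabla z_r$ are independent at good points arbitrarily near $\bfx$. So there are $\bfx',\bfx''$ arbitrarily near $\bfx$ with $z_q(\bfx')<z_q(\bfx'')$ and $z_r(\bfx')>z_r(\bfx'')$. After a small perturbation every $z_s$ separates them. Replacing $\bfx$ by these two points increases the number of minimizers. This contradiction proves the claim.

Apply the claim near the lowest corner of the cube, and apply its analogue for maxima near the highest corner to get points $\bfy^q$. Choose dyadic rationals with
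$$z_q(\bfx^q)<a_q<\min_{r\ne q}z_q(\bfx^r),\qquad \max_{r\ne q}z_q(\bfy^r)<b_q<z_q(\bfy^q).$$
All coordinates increase along the segment from $\bfx^q$ to $\bfy^q$. On it $z_q$ takes every value in $I_q$, while each other $z_r$ stays in $(a_r,b_r)$.
\end{proof}

The next lemma is where we use $2d+1<2^d$.

\begin{lemma}\label{halving}
Let $d\ge3$, let $B\subset Q$ be an open box, and let $A\subset\{0,\dots,2d\}$ be nonempty. There are $q\in A$ and a good point $\bfx\in B$ such that $\nabla z_q(\bfx)$ has at least two nonzero entries, and no $\nabla z_r(\bfx)$ with $r\in A\setminus\{q\}$ is a nonzero multiple of it.
\end{lemma}
\begin{proof}
We choose good coordinates $x_i$ one at a time. Each choice adds a column to the matrix $(\phi_r'(x_i))$, whose rows are indexed by $r\in A$. A \emph{class} is a maximal set of rows which so far are nonzero and proportional. By Lemma~\ref{nondeg}(i), any class with at least two members can be split by the next column. At most one of the resulting classes has a zero in this column. We claim the following.
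\begin{itemize}
\item[(1)] A class of size less than $2^{j+1}$ can be reduced to a single row with $j$ more columns.
\item[(2)] A class of size at most $2^{j+1}-2$, where $j\ge1$, can be reduced with $j$ more columns to a single row which is nonzero in one of these columns.
\end{itemize}
For (1), keep the smallest class after each split. For (2), a class of size one only needs a next column which is nonzero on it. Otherwise split the class. If some part with a nonzero new entry has size less than $2^j$, apply (1) to it. If not, there is just one such part, and the part with new entry zero has between $1$ and $2^j-2$ members. Then $j\ge2$ and we use induction.

Note that $|A|\le2d+1\le2^d-1$. Suppose that, for some variable, an available column has both zero and nonzero entries. Choose it first. This gives a class of size at most $2^d-2$, and (2) applies with $j=d-1$. Otherwise every nonzero column has all its entries nonzero. Then we use only such columns and apply (1) with $j=d-1$ after the first choice.
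\end{proof}

\subsection{The Basic Inequality}
Fix an admissible family $\bfI$, and put
$$I=\bigcup_qI_q,\qquad\Omega=\{\bfx:z_q(\bfx)\in I_q\hbox{ for all }q\},\qquad k=2d+2.$$
The set $\Omega$ is a compact subset of $D$. We abbreviate $\omega_j(g,h)=\max_q\omega_j(g,h;I_q)$ and $\omega_\times(f,h)=\omega_\times(f,h;\Omega)$. The error made by linearizing the inner functions is measured by
$$\eta(g,h,\epsilon)=\max_q\ \sup_{J\subset I_q,\ |J|\le h}\ \inf_{p\ {\rm affine}}\ \omega_1(g-p,\epsilon h;J),$$
where $J$ runs over intervals. This is nondecreasing in $h$.

\begin{theorem}\label{key}
There is a constant $C_0\ge k$ with the following property. For every $\epsilon\in(0,1)$ there is $h_\epsilon>0$ such that, for all $g\in C(I)$ and $h\le h_\epsilon$,
\begin{equation}\label{keyineq}
\omega_k(g,h)\le C_0\,\omega_\times(Tg,C_0h)+C_0\,\eta(g,C_0h,\epsilon).
\end{equation}
\end{theorem}

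It is essential that $C_0$ does not depend on $\epsilon$. For $t\in I_q$, we call $(q,t)$ \emph{regular} if the theorem holds with $\omega_k(g,h;V)$ on the left, for some interval $V$ which is a neighborhood of $t$ in $I_q$. By compactness it suffices to show that all pairs are regular. The next lemma produces regular pairs.

\begin{lemma}\label{read}
Let $\bfx^*$ be a good point with $z_q(\bfx^*)\in I_q$ and $z_r(\bfx^*)\in(a_r,b_r)$ for $r\ne q$, and suppose that $\nabla z_q(\bfx^*)$ has at least two nonzero entries. Let $P$ be the set of $r\ne q$ for which $\nabla z_r(\bfx^*)$ is a nonzero multiple of $\nabla z_q(\bfx^*)$. If $(r,z_r(\bfx^*))$ is regular for all $r\in P$, then $(q,z_q(\bfx^*))$ is regular.
\end{lemma}
\begin{proof}
We may assume that the first two entries are nonzero. Let $E_i$ be a compact set as above with density point $x_i^*$. For a small fixed $\rho>0$ put
$$X=\{\bfx:\ x_i\in E_i\hbox{ and }|x_i-x_i^*|\le\rho\hbox{ for }i=1,2,\quad x_i=x_i^*\hbox{ for }i>2\}.$$
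For $i=1,2$, the point $\phi_q(x_i^*)$ is a density point of $\phi_q(E_i)$, because $\phi_q$ is increasing and Lipschitz with $\phi_q'(x_i^*)>0$. The sum of two measurable sets contains a neighborhood of the sum of two density points. Hence $z_q(X)$ contains a neighborhood of $z_q(\bfx^*)$. Let $V$ be an interval neighborhood of $z_q(\bfx^*)$ in $I_q$ whose closure is interior to $z_q(X)$.

For each $\bfx\in X$ we choose $\bfu_1,\dots,\bfu_k\in\mathbb R^d$ such that
\begin{itemize}
\item $\nabla z_q(\bfx)\cdot\bfu_j=1$ for all $j$;
\item $\bfu_1$ and $\bfu_2$ are parallel to the first and second coordinate axes;
\item for each $r\notin P\cup\{q\}$ there is $j$ with $\nabla z_r(\bfx)\cdot\bfu_j=0$.
\end{itemize}
If $\rho$ is small, this can be done with vectors bounded uniformly in $\bfx$. Indeed, for such $r$ the gradient $\nabla z_r$ either vanishes on all of $X$ or is uniformly independent of $\nabla z_q$ on $X$.

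For steps $0\le c_j\le h$ and $S\subset\{1,\dots,k\}$ put $\bfx^S=\bfx+\sum_{j\in S}c_j\bfu_j$. By uniform differentiability there is $\delta(h)\to0$, independent of $\bfx$ and the steps, such that for all $r$ and $S$
$$\Bigl|z_r(\bfx^S)-z_r(\bfx)-\sum_{j\in S}c_j\nabla z_r(\bfx)\cdot\bfu_j\Bigr|\le\delta(h)h.$$

Now let $h$ be small and $[t,t+\sum_jc_j]\subset V$. Choose $\bfx\in X$ with $z_q(\bfx)=t\pm\delta(h)h$, the sign pointing from $t$ toward the midpoint of $I_q$. This shift keeps all $z_q(\bfx^S)$ in $I_q$. Thus all $\bfx^S$ lie in $\Omega$ when $\rho$ and $h$ are small. Put
$$y_q^S=t+\sum_{j\in S}c_j,\qquad y_r^S=z_r(\bfx)+\sum_{j\in S}c_j\nabla z_r(\bfx)\cdot\bfu_j\quad(r\ne q).$$
For each $r$, the points $y_r^S$ and $z_r(\bfx^S)$ lie in a subinterval of $I_r$ of length at most $Ch$, and $|y_r^S-z_r(\bfx^S)|\le2\delta(h)h$. Here and below $C\ge1$ does not depend on $g$, $h$ or $\epsilon$.

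By the choice of $\bfu_1$ and $\bfu_2$, an alternating sum over the points $\bfx^S$ is a signed sum of $2^{k-2}$ mixed differences in the variables $x_1,x_2$. Therefore
\begin{equation}\label{r1}
\Bigl|\sum_S(-1)^{|S|}Tg(\bfx^S)\Bigr|\le2^{k-2}\omega_\times(Tg,Ch).
\end{equation}
For the same reason $\sum_S(-1)^{|S|}p(z_r(\bfx^S))=0$ exactly for every affine $p$, since $p\circ z_r$ is a sum of univariate functions. Also $\sum_S(-1)^{|S|}p(y_r^S)=0$. We may thus replace $g$ by $g-p$ on the left of the next inequality. As soon as $2\delta(h)\le\epsilon$, this gives
\begin{equation}\label{r2}
\Bigl|\sum_S(-1)^{|S|}\bigl(g(z_r(\bfx^S))-g(y_r^S)\bigr)\Bigr|\le2^k\eta(g,Ch,\epsilon).
\end{equation}

The sum $\sum_S(-1)^{|S|}g(y_r^S)$ is a $k$th difference of $g$. For $r=q$ it is $\pm\Delta_{c_1}\cdots\Delta_{c_k}g(t)$. For $r\notin P\cup\{q\}$ it vanishes, because one of its steps is zero. For $r\in P$ and small $\rho,h$, its nodes lie in the neighborhood $V_r$ given by regularity. By (\ref{r1}) and (\ref{r2}),
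$$\omega_k(g,h;V)\le2^{k-2}\omega_\times(Tg,Ch)+(2d+1)2^k\eta(g,Ch,\epsilon)+\sum_{r\in P}\omega_k(g,Ch;V_r).$$
The last terms obey a bound of the form (\ref{keyineq}) by hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{key}]
Let $\Sigma_q$ be the closed set of $t\in I_q$ for which $(q,t)$ is not regular. Fix $q$ and $t\in I_q$. By admissibility the set
$$W=\{\bfx\in Q:\ z_q(\bfx)=t,\ z_r(\bfx)\in(a_r,b_r)\hbox{ for }r\ne q\}$$
is nonempty. In the coordinates $y_i=\lambda_i\phi_q(x_i)$ it is an open subset of the hyperplane $\sum_iy_i=t$. The function $\phi_q$ maps the points which are not good, and those where $\phi_q'=0$, to a null set. Hence the good points at which all entries of $\nabla z_q$ are nonzero are dense in $W$.

If the system is singular, then $\nabla z_r=0$ for all $r\ne q$ at such a point. Lemma~\ref{read} applies with $P$ empty, and we are done.

Now let $d\ge3$. We claim that no $\Sigma_r$ contains an interval. Otherwise admissibility gives an open box $B\subset\Omega\cap Q$ with $z_r(B)\subset\Sigma_r$ for some $r$. After shrinking $B$ once for each index $s$, we have either $z_s(B)\subset\Sigma_s$ or $z_s(B)\cap\Sigma_s=\emptyset$. Let $A$ be the nonempty set of indices of the first kind. Lemma~\ref{halving} gives $s\in A$ and $\bfx^*\in B$ to which Lemma~\ref{read} applies, since $P$ is disjoint from $A$. Thus $z_s(\bfx^*)\notin\Sigma_s$, a contradiction.

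By Lemma~\ref{nondeg}(ii), for $r\ne q$ the image under $z_r$ of any nonempty open subset of $W$ contains an interval, so it is not contained in $\Sigma_r$. Shrinking once for each $r$, we find a nonempty open subset of $W$ on which $z_r\notin\Sigma_r$ for all $r\ne q$. It contains a good point at which all entries of $\nabla z_q$ are nonzero. Lemma~\ref{read} shows that $(q,t)$ is regular.
\end{proof}

\section{Inverse Approximation by KB-splines}\label{sec4}
We keep the admissible family $\bfI$, and constants may depend on it. For general continuous $g$ the last term in (\ref{keyineq}) need not be small. It can be absorbed in two cases: when $g$ is a spline and when $g$ is H\"older continuous.

\subsection{A Bernstein Inequality for KB-splines}
For $s\in S_n$, let $M(s)$ be the largest absolute jump of $s'$ at a knot interior to some $I_q$. Thus $M(s)/n$ is the largest second difference of the corresponding KB-spline coefficients.

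\begin{theorem}\label{bernstein}
If $n$ is a sufficiently large power of $2$, then for all $s\in S_n$
$$M(s)\le Cn\,\omega_\times(Ts,1/n)\le4Cn\|Ts\|_\Omega.$$
\end{theorem}
\begin{proof}
The ends of the $I_q$ are knots. Put $h=1/(C_0n)$, so that $kh\le1/n$. If $t$ is a knot interior to $I_q$, then $s$ is affine on $[t,t+(k-1)h]$, and $|\Delta_h^ks(t-h)|$ is $h$ times the absolute jump at $t$. Hence $\omega_k(s,h)\ge hM(s)$. An interval of length at most $1/n$ has at most one knot in its interior, so $\eta(s,1/n,\epsilon)\le\epsilon M(s)/n$. With $\epsilon=1/(2C_0^2)$, inequality (\ref{keyineq}) gives $M(s)\le2C_0^2n\,\omega_\times(Ts,1/n)$.
\end{proof}

\subsection{Regularity of H\"older Outer Functions}
Put
$$[g]_\alpha=\sup_{h>0}h^{-\alpha}\omega_2(g,h),\qquad[f]_{\times,\alpha}=\sup_{h>0}h^{-\alpha}\omega_\times(f,h),$$
and let $\Lambda^\alpha(\bfI)$ be the space of $g\in C(I)$ with $\|g\|_I+[g]_\alpha<\infty$. Its bounded sets are equicontinuous by (\ref{marchaud}).

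\begin{theorem}\label{schauder}
Let $0<\beta\le\alpha<2$. For all $g\in\Lambda^\beta(\bfI)$,
\begin{equation}\label{apriori}
[g]_\alpha\le C_{\alpha,\beta}\bigl([Tg]_{\times,\alpha}+\|g\|_I\bigr).
\end{equation}
The space ${\cal N}(\bfI)$ of H\"older functions on $I$ with $Tg=0$ on $\Omega$ is finite dimensional and is contained in $\Lambda^\alpha(\bfI)$. For every $g\in\Lambda^\alpha(\bfI)$ there is $g_0\in{\cal N}(\bfI)$ with
\begin{equation}\label{closed}
\|g-g_0\|_I+[g-g_0]_\alpha\le C_\alpha\bigl(\|Tg\|_\Omega+[Tg]_{\times,\alpha}\bigr).
\end{equation}
\end{theorem}
\begin{proof}
For $0<\theta\le1$ let $w(h)=h^\alpha+\theta h^\beta$. The number $N=\sup_h\omega_2(g,h)/w(h)$ is finite. No constant below depends on $\theta$. With $\gamma=\min(\beta,1/2)$ we have
$$w(t)\le(t/h)^\gamma w(h)\quad(t\le h),\qquad w(t)\le(t/h)^\alpha w(h)\quad(t\ge h).$$
Let $J\subset I_q$ have length $h$, and let $p$ be the linear interpolant of $g$ at its ends. By (\ref{marchaud}),
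$$\omega_1(g-p,\epsilon h;J)\le C\epsilon h\Bigl(\int_{\epsilon h}^h\frac{Nw(t)}{t^2}\,dt+\frac{Nw(h)}h\Bigr)\le C\epsilon^\gamma Nw(h).$$
So $\eta(g,h,\epsilon)\le C\epsilon^\gamma Nw(h)$ for small $h$. We insert this in (\ref{keyineq}) when $h$ is small in terms of $\epsilon$, and use $\omega_k(g,h)\le2^k\|g\|_I$ otherwise. This gives, for all $h$,
$$\omega_k(g,h)\le\bigl(C[Tg]_{\times,\alpha}+C\epsilon^\gamma N+C_\epsilon\|g\|_I\bigr)w(h).$$
Since $\alpha<2$, we have $h^2\int_h^\infty w(t)t^{-3}dt\le Cw(h)$. A second use of (\ref{marchaud}) therefore yields
$$N\le C[Tg]_{\times,\alpha}+C\epsilon^\gamma N+C_\epsilon\|g\|_I .$$
Fix $\epsilon$ with $C\epsilon^\gamma\le1/2$, absorb the middle term, and let $\theta\to0$. This proves (\ref{apriori}).

It follows that ${\cal N}(\bfI)\subset\Lambda^\alpha(\bfI)$. Taking $\beta=\alpha$, we see that its unit ball in the maximum norm is equicontinuous, so it is finite dimensional.

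For (\ref{closed}), let $g_0$ be a best uniform approximation to $g$ from ${\cal N}(\bfI)$. By (\ref{apriori}) it suffices to bound $\|g-g_0\|_I$. If no bound held, there would be $g_j\in\Lambda^\alpha(\bfI)$ with $\|g_j\|_I={\rm dist}(g_j,{\cal N}(\bfI))=1$ and $\|Tg_j\|_\Omega+[Tg_j]_{\times,\alpha}\to0$. By (\ref{apriori}) a subsequence would converge uniformly to an element of ${\cal N}(\bfI)$, which is absurd.
\end{proof}

By Lemma~\ref{kernel} the KB-splines are not a uniformly stable basis. Away from the corners and modulo ${\cal N}(\bfI)$, the loss is less than any power of $n$.

\begin{corollary}
Let $0<\beta<1$ and let $n$ be a large power of $2$. For every $s\in S_n$ there is $g_0\in{\cal N}(\bfI)$ with $\|s-g_0\|_I\le C_\beta n^\beta\|Ts\|_\Omega$.
\end{corollary}
\begin{proof}
For $h\le1/n$ we have $\omega_\times(Ts,h)\le(2d+1)M(s)h$. By Theorem~\ref{bernstein}, $\omega_\times(Ts,h)\le C\min(1,nh)\|Ts\|_\Omega$ for all $h$. Now use (\ref{closed}) with exponent $\beta$.
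\end{proof}

\subsection{Proofs of the Main Results}
As in the univariate inverse theorem, we exploit the fact that the knots move with $n$.

\begin{lemma}\label{mixed}
There is $c>0$ such that $\omega_\times(f,h)\le4\sup_{n\ge c/h}E_n(f;\Omega)$ for all $f\in C(\Omega)$ and $h\le c$.
\end{lemma}
\begin{proof}
Choose $\theta>0$ with $I\subset[2\theta,1-2\theta]$. Put $L=\lceil1/\theta\rceil^{2d+1}$, $c=\theta/(2L)$ and $N=\lfloor c/h\rfloor$. On a rectangle with sides at most $h$ and vertices in $\Omega$, each $z_q$ takes values in an interval $[t_q,t_q+h]$ with $t_q\in I_q$. By Dirichlet's theorem there is $1\le j\le L$ such that every $jNt_q$ is within $\theta$ of an integer. Let $n=jN+1$. Then $c/h\le n\le\theta/h$, and every $nt_q$ is at distance at least $\theta$ from the integers. So no interval $(t_q,t_q+h)$ contains a knot of $S_n$. For each $s\in S_n$, the function $Ts$ is therefore a sum of univariate functions on the rectangle, and its mixed difference is zero.
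\end{proof}

\begin{lemma}\label{local}
Let $0<\alpha\le2$. If $E_n(f;\Omega)=O(n^{-\alpha})$, then $f=Tg$ on $\Omega$ for some $g\in\Lambda^\alpha(\bfI)$. If $E_n(f;\Omega)=o(n^{-2})$, then $g$ can be taken affine on each $I_q$.
\end{lemma}
\begin{proof}
By Lemma~\ref{mixed}, $\omega_\times(f,h)=O(h^\alpha)$. Let $n$ run through large powers of $2$, and take $s_n\in S_n$ with $\|f-Ts_n\|_\Omega=E_n(f;\Omega)$. Then $\omega_\times(Ts_n,1/n)=O(n^{-\alpha})$, and Theorem~\ref{bernstein} gives $M(s_n)=O(n^{1-\alpha})$.

We round off the kinks of $s_n$. With $\chi(u)=\frac12(\frac12-|u|)_+^2$, put
$$g_n(t)=s_n(t)+\frac1n\sum_\tau\bigl(s_n'(\tau+)-s_n'(\tau-)\bigr)\chi(n(t-\tau)),$$
where $\tau$ runs over the knots interior to some $I_q$. On each $I_q$ the function $g_n$ has a Lipschitz derivative, and
$$|g_n''|\le nM(s_n)=O(n^{2-\alpha}),\qquad\|g_n-s_n\|_I\le M(s_n)/n=O(n^{-\alpha}).$$
For $h\ge1/n$ we get $\omega_\times(Tg_n,h)\le\omega_\times(f,h)+Cn^{-\alpha}\le Ch^\alpha$. A mixed difference of $g_n\circ z_q$ is a second difference of $g_n$, so for $h<1/n$ we get $\omega_\times(Tg_n,h)\le Cn^{2-\alpha}h^2\le Ch^\alpha$. Thus $[Tg_n]_{\times,\alpha}$ is bounded, and $Tg_n\to f$ uniformly on $\Omega$.

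Let $\alpha<2$. By (\ref{closed}) we can subtract elements of ${\cal N}(\bfI)$ to make the $g_n$ bounded in $\Lambda^\alpha(\bfI)$. A subsequence then converges uniformly to the required $g$.

Let $\alpha=2$. Let $v_n$ be the second primitive, starting from $0$, of the function equal to $g_n''$ on $I$ and to zero elsewhere. Then $p_n=g_n-v_n$ lies in the finite dimensional space $\cal P$ of functions on $I$ which are affine on each $I_q$. Along a subsequence $v_n\to v\in\Lambda^2(\bfI)$ uniformly, so $Tp_n\to f-Tv$. Since $T{\cal P}$ is closed, $f=T(v+p)$ for some $p\in\cal P$. If $E_n(f;\Omega)=o(n^{-2})$, the same estimates give $nM(s_n)\to0$, and so $v=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Assume (b), and let $s\in S_n$ interpolate $g$ at the knots in $U$. For large $n$ the knot intervals meeting $z_q(K)$ lie in a fixed compact subinterval of $R_q$. On them $|g-s|=O(n^{-\alpha})$, which gives (a). If $g$ is affine on each $R_q$, this error is zero. By Lemma~\ref{boxes} every compact $K\subset D$ lies in some $\Omega$, so (a) implies (c) by Lemma~\ref{mixed}.

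Now assume (a), or assume (c) with $\alpha<2$. By Lemma~\ref{boxes} there are increasing admissible families $\bfI^1,\bfI^2,\dots$ whose interiors exhaust the $R_q$. Let
$${\cal A}_j=\{g\in\Lambda^\alpha(\bfI^j):\ Tg=f\hbox{ on }\Omega^j\}.$$
Under (a), this set is nonempty by Lemma~\ref{local}. Under (c), that lemma gives a solution in $\Lambda^\beta(\bfI^j)$ for some $\beta\le\alpha$, and (\ref{apriori}) shows that it lies in ${\cal A}_j$.

By Theorem~\ref{schauder} each ${\cal A}_j$ is a finite dimensional affine space. Hence the restrictions of ${\cal A}_l$, $l\ge j$, to $\bfI^j$ form a decreasing sequence of nonempty affine spaces, which stabilizes at some ${\cal B}_j$. Restriction maps ${\cal B}_{j+1}$ onto ${\cal B}_j$. So we can choose successive extensions $g_j\in{\cal B}_j$, and together they define $g\in\Lambda^\alpha_{\rm loc}$ with $Tg=f$ on $D$. For the rate $o(n^{-2})$, apply the same argument to the solutions which are affine on each $I_q^j$.
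\end{proof}

\begin{proof}[Proof of Theorem~\ref{unique}]
Let $g$ be locally H\"older with $Tg=0$ on $D$. Lemma~\ref{boxes} and Theorem~\ref{schauder} give $g\in\Lambda^\alpha_{\rm loc}$ for $\alpha<2$. Let $\bfI$ be any admissible family.

Suppose first that the system is singular, and let $t\in I_q$. In the proof of Theorem~\ref{key} we found $\bfx\in W$ with $\phi_q'(x_1)>0$ and $\phi_r'(x_1)=0$ for $r\ne q$. By moving $x_2$ we can give $z_q$ any value near $t$. By then moving $x_1$ we can increase $z_q$ by any amount up to $h$, while the other $z_r$ change by $o(h)$. Since $Tg=0$, compactness shows that for every $\epsilon>0$
$$\omega_1(g,h)\le2d\,\omega_1(g,\epsilon h)\quad\hbox{for all small }h.$$
If $g$ is $\beta$-H\"older on $I$, take $2d\,\epsilon^\beta<1$ and iterate. We get $\omega_1(g,h)=0$. Thus $g$ is constant on each $I_q$, and hence on each $R_q$.

Now let $d\ge3$. Since ${\cal N}(\bfI)$ is finite dimensional, it suffices to show that $g=0$ on $I$ implies $g=0$ on $U$. Let $a_q'\ge\inf R_q$ be the least number such that $g=0$ on $(a_q',b_q]$, and suppose that some $a_q'$ exceeds $\inf R_q$. Moving from the interior of $\Omega$ toward the lowest corner, we meet a point $\bfx\in Q$ with $a_r'\le z_r(\bfx)<b_r$ for all $r$, at which $G=\{r:z_r(\bfx)=a_r'\}$ is nonempty. Among all such points take one with $|G|$ least.

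Suppose $G$ contains two indices $q,r$. By Lemma~\ref{nondeg}(ii) there is $\bfx'$ arbitrarily near $\bfx$ with $z_q(\bfx')=a_q'$ and $z_r(\bfx')\ne a_r'$. On the line through $\bfx'$ in the direction $(1,\dots,1)$, take the lowest point at which $z_s\ge a_s'$ for all $s\in G$. This point is near $\bfx$. Its index set is a nonempty subset of $G$ which does not contain both $q$ and $r$, contrary to minimality.

So $G=\{q\}$. Then $g\circ z_q=-\sum_{r\ne q}g\circ z_r=0$ near $\bfx$, and $g$ vanishes near $a_q'$. This contradicts the choice of $a_q'$. The right endpoints are treated in the same way.
\end{proof}

\section{Approximation up to the Corners}\label{sec5}
We return to the original coordinates and show that Theorem~\ref{main} has no analogue on the whole cube. Let $\cal H$ be the complete metric space of nondecreasing continuous $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$. Let the $\lambda_i$ be positive and rationally independent with sum one. Kahane \cite{Ka75} proved that the tuples which are strictly increasing and form a Kolmogorov system are residual in ${\cal H}^{2d+1}$.

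Singular tuples are residual too. Indeed, fix $q\ne r$ and $j\ge1$. The tuples for which some partition of $[0,1]$ satisfies $\sum\min(\Delta\psi_q,\Delta\psi_r)<1/j$ form an open set. This set is dense, because it contains all staircases along which only one $\psi_s$ increases at a time.

\begin{theorem}\label{corner}
For every $d\ge2$ there are a Kolmogorov system and $f\in C([0,1]^d)$ such that $E_n(f;[0,1]^d)=O(n^{-\alpha})$ for all $\alpha<2$, but $f$ has no outer function which is H\"older continuous on $[0,1]$ with any positive exponent.
\end{theorem}
\begin{proof}
For each $j$, consider the tuples for which there are $0<\rho<1/j$ and $0<b<1$ with
\begin{equation}\label{tangent}
\min(\psi_0(b),\psi_1(b))\min_i\lambda_i>\rho,\qquad\|\psi_0-\psi_1\|_{[0,b]}<e^{-1/\rho}.
\end{equation}
They form an open set. It is dense, since any tuple can be changed slightly so that $\psi_0(\xi)=\psi_1(\xi)=\xi$ near $0$. Hence there is a singular Kolmogorov system $(\psi_q)$ which satisfies (\ref{tangent}) along a sequence with $\rho_1<1$ and $\rho_{j+1}<\rho_j/2$. Put $\kappa=4d+2$ and $\phi_q=(2q+\psi_q)/\kappa$. The new $z_q$ have disjoint ranges, and an outer function for $(\psi_q)$ can be copied onto each of them. So $(\phi_q)$ is also a singular Kolmogorov system.

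Let $\varphi$ be a smooth function with support in $[1/2,1]$ and maximum $1$. Put
$$g_j(t)=\varphi(\kappa t/\rho_j)-\varphi((\kappa t-2)/\rho_j),\qquad\zeta_q(\bfx)=\sum_i\lambda_i\psi_q(x_i).$$
Then $Tg_j=\varphi(\zeta_0/\rho_j)-\varphi(\zeta_1/\rho_j)$. Let $b$ correspond to $\rho_j$ in (\ref{tangent}). If some $x_i\ge b$, both terms vanish. Otherwise $|\zeta_0-\zeta_1|<e^{-1/\rho_j}$. Approximating $Tg_j$ either by zero or by interpolating $g_j$, we obtain for $\alpha<2$
$$E_n(Tg_j;[0,1]^d)\le C\min\bigl(\rho_j^{-1}e^{-1/\rho_j},\ (n\rho_j)^{-2}\bigr)\le C_\alpha n^{-\alpha},$$
with $C_\alpha$ independent of $j$.

Let $g=\sum_jj^{-2}g_j$ and $f=Tg$. Then $f$ has the stated rates, and $g$ is smooth on $U$. By Theorem~\ref{unique}, any H\"older outer function of $f$ differs from $g$ by a constant on $R_0$. But $g$ oscillates by at least $j^{-2}$ on a subinterval of $R_0$ of length less than $2^{-j}$, for every $j$.
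\end{proof}

We close with three remarks on the scope of these results.

\begin{remark}
The KST was used in Sections~\ref{sec3} and \ref{sec4} only through Lemma~\ref{nondeg}(i). So for $d\ge3$ the proofs, with $k=m+1$, apply to any $m<2^d$ continuous strictly increasing inner functions, no two of which are affinely related on an interval.
\end{remark}

\begin{remark}
For $d=2$ the proofs of Lemma~\ref{nondeg}(ii) and Lemma~\ref{halving} both fail. We do not know whether Theorem~\ref{main} holds for every Kolmogorov system in two variables.
\end{remark}

\begin{remark}
Our results concern KB-splines in the maximum norm. The slopes in \cite{LS21} and \cite{LS24} are measured for the smoothed LKB-splines in a discrete mean square norm, and we make no claim about those rates. However, the proof of Corollary~\ref{gap} shows that under (\ref{H}) a $C^2$ function with a H\"older outer function has one in $\Lambda^\alpha_{\rm loc}$ for every $\alpha<2$. A slope strictly between $-2$ and $0$ observed for such a function is therefore not the best local exponent of its outer function.
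\end{remark}

\end{document}
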